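# Frequency control in heterogeneous networks of inhibitory neurons: slower inhibition can speed up the rhythm

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the period of the rhythm in a large all-to-all inhibitory network, in the limit of a small spread $\Delta$ of the drives and a long synaptic decay time $\tau$. The coupling is not assumed weak. The main analysis is for quadratic integrate-and-fire cells with nonsaturating synapses, a bounded light-tailed density of drives, and initial voltages independent of the drives. Every solution either has nearly constant inhibition or settles into a train of sharp volleys, whose period we compute. The period is proportional to $\tau$ while all cells take part. When $\tau\Delta$ is large, and $\tau$ stays below an explicit power of $1/\Delta$, the period follows a power law set by the upper tail of the drives. It grows like $\tau^{1/3}$ for uniform drives and *decreases* like $1/\tau$, up to a logarithm, for Gaussian drives. Thus slower inhibition can speed up the rhythm and stronger drive can slow it down. When $\tau$ is a power of $1/\Delta$ in this range, the same laws hold for conductance-based cells that begin to fire through a saddle-node on an invariant circle, starting from rest and over polynomially many cycles. Leaky integrate-and-fire cells obey a different law.

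**Keywords:** gamma oscillations, interneurons, heterogeneity, suppression, synchronization

## 1. Introduction

Networks of inhibitory interneurons can produce gamma rhythms on their own, and drugs that prolong the inhibition lower the frequency (Whittington et al., 1995). Chow et al. (1998) explained this by computing the period $T$ of a synchronized network of leaky integrate-and-fire cells. They found three regimes, called tonic, phasic and fast. In the phasic regime, for nonsaturating synapses and a long decay time $\tau$, their result is

$$T\simeq\tau\ln(1+g/\theta),\tag{1}$$

where $g$ is the peak inhibition and $\theta$ is the drive in excess of threshold. Simulations showed that mild heterogeneity destroys coherence outside this regime (White et al., 1998). Chow et al. concluded that a coherent rhythm in a mildly heterogeneous network has a period that is linear in $\tau$ and only weakly dependent on the drive. They also argued that the intrinsic dynamics of the cells then matter little.

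Equation (1) was derived for identical cells. In a heterogeneous network the first cells to fire can suppress the rest (White et al., 1998; Chow, 1998), so the size of the volley is itself an unknown. Bathellier et al. (2008) gave a self-consistent description of strongly nonlinear oscillations in heterogeneous integrate-and-fire networks. De Almeida et al. (2009) proposed that the cells which fire are those that reach threshold within one feedback latency of the first. For noise-driven rhythms, latency and rise time are known to matter more than decay time (Brunel and Wang, 2003). Exact equations exist for quadratic cells with Lorentzian drives (Montbrió et al., 2015; Devalle et al., 2017). Other distributions have been studied by rational approximation and typically gave similar dynamics (Pietras and Montbrió, 2024). We know of no earlier proof of a period law for strongly coupled Type I cells in the presence of suppression.

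Heterogeneity brings two further time scales into the problem. Drives that differ by $\Delta$ are released from inhibition at times that differ by $\tau\Delta/\theta$. A cell also has a point of no return, a certain time before its spike, after which a given inhibition can no longer stop it. The competition between these two times selects the cells that fire.

We reduce this competition to one differential equation and prove that it controls every cycle. The limit is $\Delta\to0$, with nonsaturating synapses and light-tailed drives.

For quadratic cells with $\tau\Delta$ of order one, (1) holds with $g$ replaced by an explicitly characterized $J\le g$ (Theorem 1). For large $\tau\Delta$, with $\tau$ below a power of $1/\Delta$, the linear law gives way to a family of power laws (Theorem 2). If the density of drives vanishes like the power $\alpha-1$ at its upper edge, then $T\propto(\tau/\theta)^{(2-\alpha)/(2+\alpha)}$. If it is Gaussian, then $T\propto\theta/\tau$ up to a logarithm. For $\alpha>2$ and for Gaussian drives, the period therefore rises and then falls as $\tau$ increases. This happens while a fixed positive fraction of the cells still fires in tight volleys. These results cover all solutions whose initial voltages are independent of the drives, for all time.

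The power laws, with their constants, also hold for conductance-based Type I cells started from rest, over polynomially many cycles (Theorem 3). The leaky model has other exponents (Theorem 4), so the mechanism of spike onset does affect frequency control.

## 2. Neuron model

Time is measured in units of the membrane time constant, and currents are measured from the threshold for repetitive firing. We begin with the canonical Type I cell (Ermentrout, 1996),

$$\dot V=V^2+I-s(t),\tag{2}$$

where $I$ is the drive and $s\ge0$ is the common inhibition. The cell spikes when $V$ reaches $+\infty$ and continues from $-\infty$. Equivalently, $V=-\dot U/U$ with $\ddot U=(s-I)U$, and the spikes are the zeros of $U$.

We use two elementary facts. A cell with $V\le0$ keeps $V\le0$, and so cannot fire, while $I-s\le0$. No cell fires more than $1+L\sqrt{I_+}/\pi$ times in an interval of length $L$.

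The network is a continuum of cells with drives

$$I=\theta+\Delta\xi,$$

where $\xi$ has a fixed probability density $p$. The initial voltages have an arbitrary distribution, independent of $\xi$.

Two kinds of density will be important. One is the standard Gaussian, used by Wang and Buzsáki (1996). The other has *edge exponent* $\alpha\ge1$. This means that $p$ is bounded, has compact support in $(-\infty,0]$, and satisfies $p(-\xi)\sim\alpha\xi^{\alpha-1}$ as $\xi\downarrow0$. The uniform density has $\alpha=1$.

## 3. Synaptic model

The synapses are nonsaturating, with latency $d\ge0$:

$$\dot s=-s/\tau+gR(t-d).\tag{3}$$

Here $R$ is the population firing rate, regarded as a measure, and no spikes precede $t=0$. The parameters $g>0$, $\theta>0$ and $d$ are fixed. Saturating synapses are considered in Sec. 6.2.

For $d>0$, solutions are constructed step by step. For $d=0$ they are obtained as limits $d\downarrow0$ by Helly's theorem, since spike counts are locally bounded and spike times depend continuously on $s$ in $L^1_{\rm loc}$. Our results apply to every solution.

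Let $\Delta\to0$, and let $T$ and $f$ be positive numbers depending on $\Delta$. We call a solution *rhythmic with period $T$ and participation $f$* if, from some time on, it consists of consecutive cycles with the following properties:

- Each cycle has length $(1+o(1))T$.
- In each cycle, the fraction $f$ of cells with the largest drives fires once, within a window of length $o(T)$, and no other spikes occur. This holds up to an error of $o(f)$ spikes per cell.

We call a solution *pinned* if $\limsup_{t\to\infty}|s-\theta|=o(T/\tau)$. All error terms are uniform over cycles and solutions. In our theorems $gf$ is of order $T/\tau$, so (3) shows that a pinned solution eventually has no such volleys.

## 4. Period of a heterogeneous network

A cycle has three parts. The network is silent while the inhibition decays. The cells then pass slowly through threshold, which we call the ramp. Finally the leading cells fire a volley that suppresses the others.

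### 4.1 Rescaling

Choose a reference current $\theta_*$ and a time unit $\ell$, to be specified in Sec. 5. Measure $V$ in units of $1/\ell$ and currents in units of $1/\ell^2$. Equations (2) and (3) keep their form. Throughout Sec. 4 all symbols are in these *volley units*, and $\theta$ stands for $\theta_*$. Put

$$\varepsilon=\theta/\tau,\qquad q=s-\theta,\qquad I=\theta-\varepsilon x.$$

We call $x$ the *lag* of the cell. The network equations become

$$\dot V=V^2-\varepsilon x-q,\qquad \dot q=-\varepsilon-\varepsilon q/\theta+gR(t-d).\tag{4}$$

The *weight* of a set of cells is $g$ times its fraction of the population. Let $G(x)$ be the weight of the cells with lag at most $x$.

A quantity is *small* if it is $O(\varepsilon^c)$ for some $c>0$. It is *negligible* if it is $O(\varepsilon^m)$ for every $m$. A set of cells is negligible if the integral of $1+\sqrt{I_+}$ against its weight is negligible. Such a set delivers negligible inhibition over any time polynomial in $1/\varepsilon$. The constants $c,C>0$ may change from line to line.

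We assume that, for some fixed $k$:

- **(H1)** $\varepsilon\to0$, $\ c\le\theta\le\varepsilon^{-k}$, and $d\to d_\infty<\infty$.
- **(H2)** $G'(x)\le\min(Ce^{cx},\varepsilon^{-k})$, $\ G\to G_\infty\not\equiv0$ pointwise, and the cells with $x>\varepsilon^{-k}$ are negligible.

We also set

$$\Lambda=\ln^2(1/\varepsilon),\qquad \eta=\varepsilon^{2/3}\Lambda,\qquad W=\eta/\varepsilon.$$

By (H2), the cells with $x<-\Lambda$ are negligible.

### 4.2 The volley equation

Given a locally bounded inhibition $Q(t)$ with $\int_{-\infty}^0t^2|Q|\,dt<\infty$, define

$$\ddot u=Qu,\qquad u(-\infty)=1,\qquad X[Q](t)=t-\int_{-\infty}^t(1-u^{-2})\,dr.\tag{5}$$

Since $\dot X=u^{-2}$, the function $U=u\,(x-X)$ also solves $\ddot U=QU$. It describes a cell that without inhibition would follow $V=1/(x-t)$ and fire at time $x$. With inhibition, it fires when $X(t)=x$. The network is therefore self-consistent if

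$$X=X[Q],\qquad Q(t)=G_\infty\big(X(t-d_\infty)\big).\tag{6}$$

**Lemma 1.** *Consider functions $Q$ that are nonnegative for $t<-2\Lambda$ and at least $-(3\Lambda)^{-2}$ on $[-2\Lambda,\Lambda]$. For $t\le\Lambda$ we have $u\ge1/2$, the value $X[Q](t)$ is decreasing in $Q$, and*

$$|X[Q_1](t)-X[Q_2](t)|\le64\int_{-\infty}^t(t-r)^2|Q_1-Q_2|\,dr.\tag{7}$$

*Proof.* The function $u$ is nondecreasing before $-2\Lambda$. By Sturm comparison, $u/\cos\big((t+2\Lambda)/3\Lambda\big)$ is nondecreasing on $[-2\Lambda,\Lambda]$. Hence $u\ge1/2$, and $u(t')\ge u(r)/2$ for $r\le t'$. It follows that $u(r)\,(X(t)-X(r))\le8(t-r)$.

The Green's function of (5) is $u(t)u(r)(X(t)-X(r))$. Thus a variation $Q_0$ of $Q$ changes $X(t)$, to first order, by

$$-\int_{-\infty}^tQ_0(r)\,u(r)^2\big(X(t)-X(r)\big)^2\,dr.$$

Integrate this along the segment from $Q_1$ to $Q_2$. ∎

For $Q\ge0$ we have $X(t)\le t$, and (7) holds for all $t$. On $(-\infty,r]$ the function $G_\infty$ has Lipschitz constant $Ce^{cr}$. So (7) makes (6) a Volterra equation with a kernel integrable at $-\infty$, and Picard iteration gives a unique solution.

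For this solution $Q\not\equiv0$, so $u$ grows at least linearly and $X$ has a finite limit $X_\infty$. We define

$$J=G_\infty(X_\infty)>0.\tag{8}$$

This is the inhibition delivered by the volley. When $d_\infty=0$, we can regard $y=1/u$ as a function of $x=X(t)$ and obtain

$$y''=-G_\infty(x)/y^3,\qquad y(-\infty)=1.\tag{9}$$

Then $X_\infty$ is the point at which $y$ reaches zero.

### 4.3 The silent phase

A cell can linger near its unstable equilibrium and then fire at the wrong time. The next lemma shows that such cells never accumulate, whatever the history of the network. Its proof uses the complex continuation behind the Lorentzian ansatz (Montbrió et al., 2015), applied to very narrow auxiliary populations.

**Lemma 2.** *Suppose $q\ge2\kappa^2$ on an interval of length $L$, where $\eta\le\kappa^2\le1$ and $\kappa L\ge\Lambda^{4/5}$. At the end of the interval, all but a negligible set of cells have $V\le0$.*

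*Proof.* Fix the initial voltage, and regard the actual $s(t)$ as a prescribed input. Then $V(t;I)$ is meromorphic in $I$. For $t>0$ and $\operatorname{Im}I>0$,

$$\operatorname{Im}V=\operatorname{Im}I\cdot|U(t)|^{-2}\int_0^t|U|^2\,dr>0.$$

Thus $\arg V$ is a bounded harmonic function of $I$ in the upper half-plane, with boundary values $0$ where $V>0$ and $\pi$ where $V<0$.

Let $h=\exp(-\Lambda^{3/4})$, which is negligible. Let $I_0$ be a drive with lag in $[-\Lambda,\varepsilon^{-k}]$, and put $w=V(t;I_0+ih)$ and $\chi=\arg w$. By Poisson's formula, a Lorentzian population with center $I_0$ and half-width $h$ has a fraction $1-\chi/\pi$ of its cells at $V>0$.

On the given interval $\mu=I_0-s\le-\kappa^2$. Put $\beta=\arctan(h/\kappa^2)$. For $0<\chi<\pi-\beta$,

$$\dot\chi=|w|\sin\chi+\frac{h\cos\chi-\mu\sin\chi}{|w|}\ \ge\ 2\kappa\sqrt{\sin\chi\,\sin(\chi+\beta)}.$$

Hence $\chi$ reaches $\pi-\beta$ within a time $C\kappa^{-1}\ln(2/\beta)\le C\kappa^{-1}\Lambda^{3/4}<L$, and it cannot fall below that value again. The fraction at $V>0$ is then at most $h/\kappa^2$.

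The indicator of the range of $I_0$ is at most four times the integral of these Lorentzian densities over $I_0$. The length of that range and the weight per unit drive are polynomial in $1/\varepsilon$. The cells in the range with $V>0$ are therefore negligible, uniformly in the initial voltage. Now average over the initial voltage. ∎

### 4.4 The period

**Proposition.** *Assume (H1) and (H2), and let $\varepsilon$ be sufficiently close to $0$. A solution with $q\ge4\eta$ at some time is rhythmic, with period $\tau\ln(1+J/\theta)$ and participation $J/g$. Every other solution satisfies $\limsup_{t\to\infty}|q|\le4\eta$.*

*Proof.* We follow one cycle. Let $\Psi(q)=\theta\ln(1+q/\theta)$. By (4), $\Psi(q)$ decreases at the constant rate $\varepsilon$, apart from increases caused by spikes.

*Step 1: Start of a cycle.* Suppose $q\ge4\eta$ at some time. If $q$ stayed above $2\eta$ forever, Lemma 2 would make the input negligible and $q$ would decay, a contradiction. So there is a first later time $t_0$ with $q=2\eta$. The bound on the decay rate gives $2\eta\le q<4\eta$ on $[t_0-W,t_0]$.

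Apply Lemma 2 with $\kappa^2=\eta$ and $L=W/2$, noting that $\sqrt\eta\,W=\Lambda^{3/2}$. All but a negligible set of cells have $x\ge-\Lambda$ and $V(t_0-W/2)\le0$. Call these cells *regular*. None of their spikes is in transit at $t_0$.

*Step 2: The ramp.* Set $t_0=-2W$. As long as no regular cell has fired and $t\le W$, equation (4) gives

$$q(t)=-\varepsilon t+O(\eta^2).\tag{10}$$

We compare with the Airy solution that describes slow passage through a fold (Haberman, 1979),

$$A(t)=-\frac{d}{dt}\ln\operatorname{Ai}(-\varepsilon^{1/3}t),\qquad \dot A=A^2+\varepsilon t.$$

It increases from $-\infty$ to $+\infty$ on $(-\infty,t_*)$, where $t_*=2.338\ldots\,\varepsilon^{-1/3}$. As $\varepsilon^{1/3}t\to-\infty$ we have $\dot A\sim\varepsilon/(2|A|)$. Consequently

$$\dot A\ge c\Lambda^{-3/2}(\eta+A^2)\ \text{ where }A\ge-C\sqrt\eta,\qquad \varepsilon/\dot A\ge c\sqrt\eta\ \text{ where }A\le-c\sqrt\eta.\tag{11}$$

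Follow the network until time $t_*-2\Lambda$, or until some regular cell reaches $V=1$ if that happens first. Cells with $x>W$ have negative net input and keep $V\le0$.

Consider a regular cell with $x\le W$. Its net input lies between $-C\eta$ and $-c\eta$ on $[t_0-W/2,-W]$. Comparison with constant inputs gives $-C\sqrt\eta\le V\le-c\sqrt\eta$ on $[-2W,-W]$, and the lower bound persists through the ramp.

For use in Sec. 6.1, we allow an extra term $E$ in the equation for $V$, with

$$|E|\le C\lambda(\eta+V^2)^{3/2},\qquad\lambda\text{ small}.\tag{12}$$

For the quadratic cell $E=0$. Write $V=A(\varphi)$ and $D=\varphi-t+x$. Then

$$\dot D=\frac{-\varepsilon D+E-(q+\varepsilon t)}{\dot A(\varphi)}.$$

Initially $|D|\le CW$. The coefficient of $D$ is always negative. By (11), the initial value is multiplied by at most $\exp(-c\Lambda^{3/2})$ during $[-2W,-W]$. By (10)–(12), the remaining terms contribute at most

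$$C\Lambda^{3/2}\Big(\eta W+\lambda\int(\sqrt\eta+|V|)\,dt\Big).$$

Here $\eta W=\varepsilon^{1/3}\Lambda^2$. The integral is $O(\Lambda^{3/2})$, because $\dot V\ge V^2/2$ for $C\sqrt\eta\le V\le1$. Thus $D$ is small for $t\ge-W$.

For $0<r\le5\Lambda$, the equation for $1/A$ gives $1/A(t_*-r)=r+O(\varepsilon^{2/3}r^3)$. Hence $V\le2/\Lambda$ for all regular cells, and the ramp does continue to $t_*-2\Lambda$.

Move the time origin to $t_*$. At time $-2\Lambda$ we have $q=O(\varepsilon^{2/3})$, and the regular cells satisfy

$$1/V=x+2\Lambda+\text{small}\quad(x\le2\Lambda),\qquad V\le1/(4\Lambda-1)\quad(x>2\Lambda).\tag{13}$$

*Step 3: The volley.* For $t\in[-2\Lambda,\Lambda]$, let $\sigma(t)$ be the inhibition delivered by regular cells since time $-2\Lambda$. Integrating (4),

$$q(t)=(1+\text{small})\,\sigma(t)+O(\varepsilon^{2/3}).\tag{14}$$

In particular $\dot V\le V^2+\text{small}$, so by (13) no regular cell with $x>2\Lambda$ fires in this window.

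Let $\tilde q$ equal $q$ in the window and $0$ before it, and put $X_\varepsilon=X[\tilde q]$. A regular cell with $x\le2\Lambda$ receives an inhibition $Q_x$ that differs from $\tilde q$ by a small amount in the window. Set $Q_x=0$ before the window. By (13), this cell is described by $U=u\,(x'-X[Q_x])$, with $x'-x$ small.

The cell therefore fires at most once. By (7), it has fired by time $t$ if $x<X_\varepsilon(t)-\text{small}$, and it has not if $x>X_\varepsilon(t)+\text{small}$. With (14) this gives

$$q(t)=(1+\text{small})\,G\big(X_\varepsilon(t-d)+\text{small}\big)+\text{small}.\tag{15}$$

Lemma 1 also gives $X_\varepsilon(t)\le t+\text{small}$.

Let $(X,Q)$ solve (6), and put $m(t)=\sup_{r\le t}|X_\varepsilon(r)-X(r)|$. Fix $t_1$. By (15) and (H2), for $r\le t_1$,

$$|\tilde q(r)-Q(r)|\le Ce^{cr}m(r)+e(r),\qquad\text{where }\int_{-\infty}^{t_1}(t_1-r)^2e(r)\,dr\to0.$$

The function $e$ collects the terms coming from $G-G_\infty$, from $d-d_\infty$, and from $r<-2\Lambda$, together with the small errors on $[-2\Lambda,t_1]$. The first three are dominated by $Ce^{cr}$ and tend to zero pointwise. Now (7) and Gronwall's inequality give $m(t_1)\to0$. Hence $q(t)\to Q(t)$ for each fixed $t$.

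Choose $t_J$ with $Q(t_J)>3J/4$. Since $\sigma$ is nondecreasing, $q\ge J/2$ on $[t_J,\Lambda]$. On this interval the solution $u$ belonging to $\tilde q$ grows exponentially. So for $t_1\ge t_J$,

$$X_\varepsilon(\Lambda)-X_\varepsilon(t_1)\le Ce^{-ct_1},$$

uniformly in $\varepsilon$. It follows that $X_\varepsilon(\Lambda)\to X_\infty$. The regular cells that fire are those with lag below $X_\infty+o(1)$, and their weight is $J+o(1)$.

*Step 4: Return.* Apply Lemma 2 on $[t_J,\Lambda]$ with $\kappa^2=\min(1,J/4)$. All but a negligible set of cells have $V(\Lambda)\le0$, and they remain silent while $q\ge2\eta$. Also $q(\Lambda+d)=J+o(1)$.

Therefore $q$ returns to $2\eta$ after a time $(\Psi(J)+o(1))/\varepsilon$, and Step 1 applies again. The ramp and the volley take a time $O(W)=o(1/\varepsilon)$, while $\Psi(J)\ge c$. The cycle thus has length

$$(1+o(1))\,\Psi(J)/\varepsilon=(1+o(1))\,\tau\ln(1+J/\theta).$$

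Lemma 2 gives a fresh bound in every cycle, so the errors do not accumulate.

*Step 5: The other solutions.* Suppose $q<4\eta$ at all times. Let $q_-=\liminf q\ge-\theta$, and assume $q_-<-2\eta$. Choose a late time $t$ with $q(t)<q_-+\eta/2$ and $q(t-W/2)>q_--\eta/2$.

Where $q\le0$, it falls at a rate at most $\varepsilon$. Hence $q\le-\eta$ on $[t-W/2,t]$. Fix $x_0$ with $G_\infty(x_0)>0$. Every cell with $x\le x_0$ has net input at least $\eta/2$ on this interval, so it fires within a time $\pi\sqrt{2/\eta}\ll W$. Then $q(t)\ge q_--\eta+G(x_0)$, a contradiction. ∎

## 5. Frequency regimes

We return to the original units. The regimes are distinguished by

$$\delta=\tau\Delta/\theta,$$

the spread of the times at which the cells are released from inhibition.

### 5.1 Linear regime and crossover

**Theorem 1.** *Consider the network (2), (3) with $p(\xi)\le Ce^{-c|\xi|}$. Let $\Delta\to0$ with $\tau\Delta/\theta\to\delta\in(0,\infty)$. Let $J(\delta)$ be given by (6) and (8), with $G_\infty(x)=g\,\mathrm P(\xi\ge-x/\delta)$ and $d_\infty=d$. Then every solution is either pinned or rhythmic with*

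$$T=\tau\ln\Big(1+\frac{J(\delta)}{\theta}\Big),\qquad f=\frac{J(\delta)}{g}.\tag{16}$$

*For each fixed $c_0>0$, it is rhythmic if $s\ge\theta+c_0T/\tau$ at some time.*

*Proof.* Take $\ell=1$ and $\theta_*=\theta$. Then $x=-(\tau\Delta/\theta)\,\xi$, and (H1) and (H2) hold. Apply the Proposition. ∎

Suppose the support of $p$ is an interval of length $b_0$, and let $x_0$ be the smallest lag. Then $Q$ vanishes before $x_0$ and is at most $g$ afterwards. Lemma 1 gives $X_\infty\ge x_0+g^{-1/2}$. So if $\delta b_0\le g^{-1/2}$, all cells fire and (16) reduces to the phasic law (1).

### 5.2 Power-law and inverse regimes

For large $\delta$ the scaling can be anticipated. A volley of duration $\ell$ must deliver an inhibition of order $\ell^{-2}$ to stop the remaining cells. The cells released during that time have weight about $g(\ell/\delta)^\alpha$. Equating the two determines $\ell$, and the inhibition then takes a time of order $\tau/(\theta\ell^2)$ to decay.

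Let $c_\alpha$ be the value of $J$ obtained from (9) with $G_\infty(x)=x_+^\alpha$. Let $c_\infty$ be the value obtained with $G_\infty(x)=e^x$. These are positive numerical constants.

**Theorem 2.** *Consider the network (2), (3). Let $\tau\Delta\to\infty$ with $\tau\le\Delta^{-\gamma}$, where $\gamma>1$ is fixed.*

*(a) If $p$ has edge exponent $\alpha$ and $(2\alpha-2)\gamma<3\alpha$, put*

$$T=c_\alpha\Big(\frac{g}{\Delta^{\alpha}}\Big)^{\frac{2}{2+\alpha}}\Big(\frac{\tau}{\theta}\Big)^{\frac{2-\alpha}{2+\alpha}}.\tag{17}$$

*(b) If $p$ is the standard Gaussian and $\gamma<3/2$, put*

$$T=4c_\infty\,\frac{\theta\,\ln(\tau\Delta)}{\tau\Delta^2}.\tag{18}$$

*In both cases every solution is either pinned or rhythmic, with period $T$ and participation $f=\theta T/(g\tau)$. For each fixed $c_0>0$, it is rhythmic if $s\ge\theta+c_0T/\tau$ at some time.*

*Proof.* (a) Take $\theta_*=\theta$ and $\ell=(\delta^\alpha/g)^{1/(2+\alpha)}$. In volley units,

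$$G(x)=g\ell^2\,\mathrm P(\xi\ge-\ell x/\delta)\to x_+^\alpha,$$

and $G'\le Cx^{\alpha-1}$ for $x>0$. Since $\Delta\le\tau^{-1/\gamma}$,

$$\varepsilon=\ell^3\theta/\tau\le C\,\tau^{\,3\alpha(1-1/\gamma)/(2+\alpha)\,-\,1}.$$

The exponent is negative by the condition on $\gamma$. Hence $\tau$, $\delta$ and $\ell$ are all bounded by powers of $1/\varepsilon$. Also $d/\ell\to0$. So (H1) and (H2) hold, with $J=c_\alpha$. The period is asymptotic to $\tau\ln(1+c_\alpha/(\ell^2\theta))$, and hence to (17).

(b) Let $\bar\Phi$ be the Gaussian tail probability. Define $\xi_*>0$, $\theta_*$ and $\ell$ by

$$\theta_*=\theta+\Delta\xi_*,\qquad \ell=\frac{\tau\Delta}{\xi_*\theta_*},\qquad g\ell^2\,\bar\Phi(\xi_*)=1.$$

The last expression is decreasing in $\xi_*$, so there is a unique solution. It satisfies $\xi_*^2\sim4\ln(\tau\Delta)$, so $\theta_*\to\theta$ and $\ell\to\infty$. The lag is given by $\xi=\xi_*-x/\xi_*$. Therefore

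$$G(x)=\frac{\bar\Phi(\xi_*-x/\xi_*)}{\bar\Phi(\xi_*)}\to e^x,\qquad G'(x)\le2\exp\Big(x-\frac{x^2}{2\xi_*^2}\Big).$$

Moreover $\varepsilon\le C\tau^2\Delta^3\le C\tau^{2-3/\gamma}$. Thus (H1) and (H2) hold, with $J=c_\infty$. The period is asymptotic to $c_\infty\tau/(\ell^2\theta)$, and hence to (18).

In volley units $\theta_*-\theta=\varepsilon\xi_*^2=O(\varepsilon\Lambda)$. The change of reference current therefore does not affect the definition of pinning. ∎

To leading order, (17) and (18) depend on the decay time and the drive only through $\tau/\theta$. The drive is now as effective a control as the decay time.

### 5.3 Reversal of frequency control

In Theorem 2 the participation tends to zero. However, the change in behavior already occurs at positive participation. In the setting of Theorem 1,

$$\Delta\,T\to\mathcal T(\delta)=\theta\delta\ln\big(1+J(\delta)/\theta\big).$$

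**Corollary.** *As $\delta\to0$, $\mathcal T(\delta)\to0$. As $\delta\to\infty$,*

$$\mathcal T(\delta)\sim c_\alpha\,g^{\frac2{2+\alpha}}\,\delta^{\frac{2-\alpha}{2+\alpha}}\ \ \text{(edge exponent }\alpha),\qquad \mathcal T(\delta)\sim\frac{4c_\infty\ln\delta}{\delta}\ \ \text{(Gaussian)}.$$

*For $\alpha>2$ and for Gaussian drives, the period is therefore not monotone in $\tau$ when $\Delta$ is small. For large fixed $\tau\Delta$, doubling $\theta$ lengthens it.*

*Proof.* The first claim follows from $J\le g$. For the second, take any $\delta_n\to\infty$. Choose $\Delta_n$ so small that $\tau_n=\theta\delta_n/\Delta_n\le\Delta_n^{-5/4}$ and the relative error in Theorem 1 is below $1/n$. Both theorems then describe the solutions with $s(0)=\theta+1$, so their periods agree asymptotically. ∎

## 6. Relationship between full and reduced models

### 6.1 Conductance-based neurons

Replace (2) by a smooth system

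$$\dot{\mathbf Y}=\mathbf F(\mathbf Y,I,s),\qquad\mathbf Y\in\mathbb R^n,$$

where $s$ still obeys (3) and may act as a current or as a conductance. We assume that solutions exist for all time and that firing rates have a fixed upper bound.

At $I=s=\theta$ we assume a saddle-node on an invariant circle. That is, there is an equilibrium with one simple zero eigenvalue, all other eigenvalues in the left half-plane, and a nonzero quadratic coefficient. Its unstable separatrix returns to it along the center direction. On the way it crosses the surface that defines a spike once, transversally and away from the equilibrium. We assume that $I$ excites and $s$ inhibits at first order, and we choose their units so that the normal form is $\dot v=v^2+I-s$.

**Theorem 3.** *Let $p$ and $\gamma$ be as in Theorem 2, and let $\tau=\Delta^{-\gamma}$ with $\Delta\to0$. Let $s(0)-\theta$ be a sufficiently small fixed positive number, and start the cells with $|I-\theta|\le\Delta^{1/2}$ at their rest states. Then, for every fixed $m$, the first $\Delta^{-m}$ cycles have the period and participation given in Theorem 2.*

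*Proof.* We use the center manifold reduction with straightened strong stable foliation (Shilnikov et al., 1998, Ch. 5). It provides local $C^4$ coordinates $(v,z)$ in which the flow at $I=s=\theta$ is

$$\dot v=H(v)=v^2+O(v^3),\qquad \dot z=B(v,z)z,$$

with $B$ uniformly negative definite. Put $\nu=|I-\theta|+|s-\theta|$. Taylor's formula gives

$$\dot v=H(v)+I-s+O\big(\nu(|v|+|z|+\nu)\big),\qquad\dot z=Bz+O(\nu).\tag{19}$$

Fix a sufficiently small box $|v|,|z|\le\rho$. Put $V=\ell v$ and $\lambda=1/\ell$. Since $\gamma>1$, the number $\lambda$ is small in the sense of Sec. 4.1. We repeat Steps 1–4, reading "$V\le0$" as "in the box with $v\le0$".

*Silence.* Wherever those steps use the invariance of $V\le0$, we have $I-s\le-c\nu$. The error in (19) is then at most $|I-s|/2$, so the invariance holds here too. We discard the negligible set of cells with $x<-\Lambda$ or $|I-\theta|>\Delta^{1/2}$. The others are regular in the first cycle.

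*Ramp.* For a cell with $x\le W$ we have $\nu\le C\lambda^2\eta$ from time $t_0-W$ to the end of the ramp. Hence $|z|\le C\lambda^2\eta$ during the ramp. Then (19) gives (12), and Step 2 applies.

*Volley.* Suppose for the moment that $q\le\Lambda$. For a cell with $x\le W$, the same estimate gives

$$|E|\le C\lambda(\Lambda+V^2)^{3/2}\le C\lambda^{1/4}$$

until $V$ reaches $\lambda^{-1/4}$. Up to that time it is a quadratic cell with a small change of input, as Step 3 allows.

After reaching $\lambda^{-1/4}$, the cell leaves the box within a time $O(\lambda^{1/4})$ in volley units. It follows the separatrix, spikes once, and re-enters with $v\le-c$. A quadratic cell would also spike within $O(\lambda^{1/4})$. Since $\dot X_\varepsilon\le4$, this difference is absorbed in the small terms of (15). After re-entry $\dot V\le2V^2+C\eta$, so $V$ stays negative for the rest of the window.

Step 3 then bounds $q$ by a constant, so the restriction $q\le\Lambda$ is never reached.

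*Replacement for Lemma 2.* Call a regular cell a *straggler* if it has not reached $\lambda^{-1/4}$ by time $\Lambda-1$ and has $V(\Lambda-1)>0$. All other regular cells have $V(\Lambda)\le0$. A straggler has $x\le W$. It also has $V\ge c$ on $[t_J,\Lambda-2]$, because $q\ge J/2$ there and a smaller $V$ would become negative within unit time.

We claim that the drives of any two stragglers differ by less than $h=\exp(-\Lambda^{3/4})$. Suppose instead that they differ by $\hat I\ge h$. In the original units, the differences $(\hat v,\hat z)$ of their states satisfy a linear system

$$\frac{d\hat v}{dt}=\Gamma\hat v+O(\nu)\hat z+(1+o(1))\hat I,\qquad \frac{d\hat z}{dt}=(B(0,0)+o(1))\hat z+o(1)\hat v+O(\hat I),\tag{20}$$

where $\Gamma=v_1+v_2+O(v_1^2+v_2^2+\nu)=o(1)$. For every large fixed $K$ and for $j=1,2$, the region

$$\hat v\ge j\hat I,\qquad|\hat z|\le K\hat v\tag{21}$$

is forward invariant. Indeed, $\hat v$ increases on the first face. On the second face, $|\hat z|$ decreases at a rate at least $c\hat v$, while $d\hat v/dt\ge-o(1)\hat v$.

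During the part $[-2W,-W]$ of the ramp, put $\omega=\lambda\sqrt\eta$. There $\Gamma\le-c\omega$ and $\nu\le C\omega^2$. For the homogeneous part of (20), the quantity $|\hat v|+\omega|\hat z|$ therefore decays at a rate $c\omega$. Its total decay factor is $\exp(-c\Lambda^{3/2})$, which is much less than $\omega h$.

So the actual difference comes within $o(\hat I)$ of the solution of (20) that starts at $(2\hat I,0)$. That solution stays in (21) with $j=2$. The actual difference thus enters (21) with $j=1$ and $K$ doubled, and stays there.

On $[t_J,\Lambda-2]$ we have $\Gamma\ge c\lambda$ and $\nu\le C\lambda^2$. Hence $\hat v$ grows to at least $he^{c\Lambda}>1$. This is impossible inside the box, which proves the claim.

The stragglers of one cycle are therefore negligible, and we discard them permanently. The number of cycles is polynomial in $1/\varepsilon$, so all the discarded cells together remain negligible. Step 4 now applies in each cycle. ∎

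### 6.2 Leaky integrate-and-fire neurons

We compare with the reduced model of Chow et al. (1998). In our notation it is

$$\dot v=1+I-v-s,$$

with threshold $1$ and reset $0$. Each cell has a gating variable $S$ that decays with time constant $\tau$. At a time $d>0$ after each spike, $S$ jumps to $aS+b$. Nonsaturating synapses have $a=b=1$. Saturating synapses have $0\le a<1$, $b=1-a$ and $0\le S\le1$. The inhibition $s$ is $g$ times the population mean of $S$.

Let the drives be $I=\theta-\theta x/\tau$, where the lags $x$ have a fixed distribution function $F$. We assume that its support is compact, has smallest point $0$, and carries no atom at $d$. Finite networks are allowed. The selection rule below is the one proposed by de Almeida et al. (2009).

**Theorem 4.** *Suppose $\theta_+=a\theta+bgF(d)>\theta$. Let $s(0)-\theta$ be fixed and positive, and let the initial voltages be bounded and below threshold. As $\tau\to\infty$, every cycle has a volley containing a fraction $F(d)+o(1)$ of the cells. The cycle lengths $T_n$ satisfy*

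$$\limsup_{n\to\infty}\Big|\frac{T_n}{\tau}-\ln\frac{\theta_+}{\theta}\Big|\to0.$$

*Proof.* No cell fires while $s>\theta$. Suppose $s$ has decayed freely for a time at least $c\tau$, and let it reach $\theta$ at $t=0$. Until a cell fires or receives new inhibition,

$$v=1+I-\frac{\tau s}{\tau-1}+O(e^{-c\tau})=1+\frac\theta\tau\big(t-1-x+o(1)\big)$$

for bounded $t$. Thus a cell is due to fire at time $1+x+o(1)$, and no new inhibition arrives before $1+d-o(1)$.

Fix $0<h<d/2$. All cells with $x<d-h$ fire. Each spike raises $S$ by $b-(1-a)S\ge c$, since a saturating $S$ has decayed below $e^{-c}$. By time $1+d+2h$, the cells with $x\le h$ have therefore lifted $s$ above $\theta$. No cell with $x>d+3h$ has fired by then, and no cell has fired twice. Letting $h\to0$ slowly gives the fraction $F(d)+o(1)$.

Let $\sigma_n$ be the part of $s(0)=\theta$ that is due to cells with $x>d$. After the volley,

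$$s=\theta_++(1-a)\sigma_n+o(1),$$

so the next free decay again lasts at least $c\tau$. This finishes the nonsaturating case. In the saturating case, $\sigma_{n+1}\le(\theta/\theta_+)\sigma_n+o(1)$, so $\limsup_n\sigma_n=o(1)$. ∎

For a density with edge exponent $\alpha$ and fixed $\delta$, we have $F(d)=\mathrm P(\xi\ge-d/\delta)$. The limiting curve is then

$$\mathcal T(\delta)=\theta\delta\ln\Big(a+\frac{bg}{\theta}\,\mathrm P(\xi\ge-d/\delta)\Big).$$

For nonsaturating synapses, $\mathcal T\sim gd^\alpha\delta^{1-\alpha}$ as $\delta\to\infty$. The exponent is $1-\alpha$ instead of $(2-\alpha)/(2+\alpha)$. With uniform drives the leaky period levels off, whereas the Type I period grows like $\tau^{1/3}$.

For saturating synapses with $g>\theta$, the curve falls to zero at the finite $\delta$ where $gF(d)=\theta$. It is therefore non-monotone for every such density.

## 7. Discussion and Conclusions

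In the limit considered here, the period of a heterogeneous inhibitory network is the time needed for the inhibition from one volley to decay. With nonsaturating synapses, $e^{T/\tau}-1$ is proportional to the fraction of cells that fire. The linear law of Chow et al. (1998) holds when that fraction is constant. It does not follow from tight synchrony among the active cells.

The reason is that slower decay also spreads out the release times. This effect was noted for theta neurons with variable inhibition by Börgers and Kopell (2003). The leading cells then suppress more of the others, and the volley delivers less inhibition. For Gaussian drives this loss eventually outweighs the slower decay.

White et al. (1998) predicted that suppression would reduce gamma power as pentobarbital prolongs the inhibition. Equation (16) ties such a reduction to a departure of the period from linearity. Measuring period and participation together would test this relation.

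Several questions remain open. We have shown that the cycle lengths agree asymptotically, but not that solutions converge to an exactly periodic orbit. We have not shown that pinned solutions are unstable. Theorems 1–3 concern a noise-free continuum with nonsaturating synapses, and they exclude heavy upper tails such as the Lorentzian. Theorem 3 covers polynomially many cycles from rest, because the argument of Lemma 2 is special to the quadratic cell.

Finally, the upper bound on $\tau$ in Theorem 2 is what keeps $\varepsilon$ small. As it is approached, the duration of a volley becomes comparable to the period, and the present method does not say how the rhythm ends.

## References

Bathellier B, Carleton A, Gerstner W (2008) Gamma oscillations in a nonlinear regime: a minimal model approach using heterogeneous integrate-and-fire networks. *Neural Comput.* 20:2973–3002.

Börgers C, Kopell N (2003) Synchronization in networks of excitatory and inhibitory neurons with sparse, random connectivity. *Neural Comput.* 15:509–538.

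Brunel N, Wang X-J (2003) What determines the frequency of fast network oscillations with irregular neural discharges? I. *J. Neurophysiol.* 90:415–430.

Chow CC (1998) Phase-locking in weakly heterogeneous neuronal networks. *Physica D* 118:343–370.

Chow CC, White JA, Ritt J, Kopell N (1998) Frequency control in synchronized networks of inhibitory neurons. *J. Comput. Neurosci.* 5:407–420. arXiv:q-bio/0309025.

de Almeida L, Idiart M, Lisman JE (2009) A second function of gamma frequency oscillations: an E%-max winner-take-all mechanism selects which cells fire. *J. Neurosci.* 29:7497–7503.

Devalle F, Roxin A, Montbrió E (2017) Firing rate equations require a spike synchrony mechanism to correctly describe fast oscillations in inhibitory networks. *PLoS Comput. Biol.* 13:e1005881.

Ermentrout B (1996) Type I membranes, phase resetting curves, and synchrony. *Neural Comput.* 8:979–1001.

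Haberman R (1979) Slowly varying jump and transition phenomena associated with algebraic bifurcation problems. *SIAM J. Appl. Math.* 37:69–106.

Montbrió E, Pazó D, Roxin A (2015) Macroscopic description for networks of spiking neurons. *Phys. Rev. X* 5:021028.

Pietras B, Montbrió E (2024) Heterogeneous populations of quadratic integrate-and-fire neurons: on the generality of Lorentzian distributions. arXiv:2409.18278.

Shilnikov LP, Shilnikov AL, Turaev DV, Chua LO (1998) *Methods of Qualitative Theory in Nonlinear Dynamics, Part I.* World Scientific.

Wang X-J, Buzsáki G (1996) Gamma oscillation by synaptic inhibition in a hippocampal interneuronal network model. *J. Neurosci.* 16:6402–6413.

White JA, Chow CC, Ritt J, Soto-Treviño C, Kopell N (1998) Synchronization and oscillatory dynamics in heterogeneous, mutually inhibited neurons. *J. Comput. Neurosci.* 5:5–16.

Whittington MA, Traub RD, Jefferys JGR (1995) Synchronized oscillations in interneuron networks driven by metabotropic glutamate receptor activation. *Nature* 373:612–615.
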